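# Limits of Linear Time-Invariant Mitigation of Insider Threats

Claude

*Autonomous unpublished manuscript*

**Abstract.** A rational insider in a linear–quadratic team optimizes a private cost against the cooperative policy of a decision maker (DM). The loop is therefore stable as long as the DM keeps that policy. In this paper, we ask how far the DM can depart from it without first learning the insider's cost. Consider teams with fewer inputs than states in which the insider has at least two inputs. For almost every such plant, we prove that every linear time-invariant correction that reacts to the insider at all is destabilized by some rational insider. On these plants, if the insider's state weight is bounded by a large number $\Gamma$, the safe static corrections lie between two balls of radius of order $\Gamma^{-1/2}$. Single-input insiders behave differently. Suppose that such an insider can control all $n\ge5$ states and that its input direction is not available to the DM. Then arbitrarily small safe corrections require at least $\lfloor (n-3)/2\rfloor$ DM inputs, and for every such $n$ some team attains this number.

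## I. INTRODUCTION

A member of a cooperative team becomes an insider when it quietly replaces the shared objective with its own. In the model of Xu, Chen, Jiang, Parisini, and Malikopoulos [1], the insider minimizes a private quadratic cost, plus a disciplinary penalty, against the team-optimal policy of a decision maker (DM). The DM counters with a proportional–integral controller learned from data. The learning starts from a gain that must already stabilize the unknown insider.

The insider's rationality appears to help here. A best response is stabilizing, so the DM knows one gain that is safe against every fixed intention, namely its own cooperative gain. This gain mitigates nothing. However, linear–quadratic (LQ) regulators have good stability margins, and one might expect a small correction of it to be safe as well. This leads to our question: *which corrections are safe against every rational insider?*

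The classical margins of Kalman [2] and Safonov and Athans [3] hold for all state weights, but they concern perturbations at the regulator's own input. For other perturbations, Soroka and Shaked [4] and Zhang and Fu [5] gave examples of LQ regulators with arbitrarily poor margins. These are the closest results known to us. They exhibit particular plants and perturbations, and so leave open whether a DM who knows the plant and designs the perturbation can find a harmless one.

Our question is also a simultaneous stabilization problem for an infinite family of plants. We borrow from that theory the sign test on the positive real axis [6], [7]. We also use the inverse optimality of high-gain feedback [8] and the mechanism behind [4], in which a perturbation moves a zero into the right half-plane. For a single input, the problem becomes one about linear maps that preserve stable polynomials. Such maps are classified over $\mathbb C$ in [9], whereas we need real coefficients and a count of actuators.

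In this paper, we study linear time-invariant (LTI) corrections of any order, assuming that the state is controllable by the insider.

1. For insiders with several inputs, under a rank condition, a safe correction must act in the insider's own channel or confine the insider to that channel, unless the team is fully actuated (Theorem 1). For almost every plant with fewer inputs than states, no safe correction reacts to the insider.
2. For almost every such plant, a bound $\Gamma$ on the insider's state weight leaves room of exact order $\Gamma^{-1/2}$ for static corrections, in every direction (Theorem 2). For large $\Gamma$, no safe LTI controller can integrate an output that the insider can bias (Corollary 3).
3. For a single-input insider and $n\ge5$ states, the least number of DM inputs, independent of the insider's, with which some team admits arbitrarily small safe corrections is $\lfloor (n-3)/2\rfloor$ (Theorem 3).

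Section II sets up the model and Section III proves these results. Section IV works out two examples, and Section V lists what remains open.

## II. THE TEAM GAME MODEL

**Notation.** We write $\|\cdot\|$ for Euclidean and spectral norms, $\operatorname{im}$ for the column space, and $e_j$ for a coordinate vector. For row vectors $\alpha$ and $\beta$, $\|\alpha\wedge\beta\|$ is the area of the parallelogram that they span. A matrix or polynomial is Hurwitz if its eigenvalues or zeros have negative real parts.

### A. Rational Insiders

Consider the system
$$\dot x=Ax+B_1u_1+B_2u_2,$$
where $x\in\mathbb R^n$, the DM chooses $u_1\in\mathbb R^{m_1}$, and the insider chooses $u_2\in\mathbb R^m$, with $m_1,m\ge1$. The pair $(A,[B_1\ B_2])$ is stabilizable. Let $u_j^*=-K_j^*x$ be the team-optimal policies for weights $Q_c,R_1,R_2\succ0$, and put $A_0=A-B_1K_1^*$. Reference states only add constant offsets, so we set them to zero.

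As in [1], the insider responds to $u_1^*$ by minimizing
$$\int_0^\infty\big[x^\top Q_ax+u_2^\top\tilde R_2u_2+\rho\|u_2+K_2^*x\|^2\big]\,dt .$$
We fix $\tilde R_2\succ0$ and $\rho>0$, and only $Q_a\succ0$ is unknown. Our impossibility results hold all the more if $\tilde R_2$ and $\rho$ are unknown too, or if the intention may switch.

**Assumption 1.** The matrices $B_1$ and $B_2$ have full column rank, and $(A_0,B_2)$ is controllable.

This assumption is in force throughout. For $Q_a=0$, a motion of zero cost has $u_2=-K_2^*x$ and hence decays. The insider's Riccati equation therefore has a stabilizing solution even in this case [10, Ch. 13]. Let $K_0$ be the associated gain, and define
$$F=A_0-B_2K_0,\qquad B=B_2(\tilde R_2+\rho I)^{-1/2},\qquad G(s)=(sI-F)^{-1}B .$$
The matrix $F$ is Hurwitz. Subtracting the Riccati equation for $Q_a=0$ from the general one shows that the insider with weight $Q_a$ produces the state matrix $F-BK$, where
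$$K=B^\top P,\qquad Q_a=PBB^\top P-F^\top P-PF,\qquad P\succ0. \tag{1}$$
Let $\mathcal K_\Gamma$ be the set of these gains for $0\prec Q_a\preceq\Gamma I$, and let $\mathcal K_\infty=\bigcup_\Gamma\mathcal K_\Gamma$.

**Lemma 1.** *There is $c>0$ such that every solution of (1) with $Q_a\succ0$ satisfies*
$$\|(I+KG(i\omega))^{-1}\|\le1\ \ (\omega\in\mathbb R),\qquad \|K\|^2\le c\|Q_a\|,\qquad \|Q_a\|\le c(1+\|K\|^2).$$

*Proof.* The first bound follows from the return-difference identity $(I+KG)^*(I+KG)=I+G^*Q_aG$ on the imaginary axis [2], [3]. Let $W\succ0$ solve $FW+WF^\top+BB^\top=0$. Then (1) gives $\operatorname{tr}(Q_aW)=\operatorname{tr}(KWK^\top)+\operatorname{tr}(KB)$. Since $KB\succeq0$, the other two bounds follow. ∎

**Remark 1.** Every Hurwitz matrix $A_0$ arises from a team, for any $B_1$ and $B_2$. Take $P^*\succ0$ with $A_0^\top P^*+P^*A_0\prec0$, let $R_1$ and $R_2$ be identities, and set $A=A_0+B_1B_1^\top P^*$. The team's Riccati equation then holds with
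$$Q_c=-A_0^\top P^*-P^*A_0+P^*(B_2B_2^\top-B_1B_1^\top)P^*,$$
which is positive definite once $P^*$ is scaled down.

### B. Time-Invariant Mitigation

A *mitigation* is a controller of any finite order of the form
$$u_1=-K_1^*x+v,\qquad v=Lx+C_zz,\qquad \dot z=A_zz+B_zx .$$
It is *static* if $v=Lx$. As in [1], the insider keeps its best response to $u_1^*$. The closed-loop matrix is thus
$$\mathcal A(K)=\begin{bmatrix}F-BK+B_1L&B_1C_z\\ B_z&A_z\end{bmatrix}.$$
For $K=0$, let $V(s)$ and $Y(s)$ be the closed-loop transfer matrices from an input entering through $B$ to $x$ and to $v$, respectively. They satisfy
$$(sI-F)V(s)=B+B_1Y(s), \tag{2}$$
$$\det(sI-\mathcal A(K))=\det(sI-\mathcal A(0))\,\det(I+KV(s)). \tag{3}$$

**Definition 1.** A mitigation is *$\Gamma$-safe* if $\mathcal A(K)$ is Hurwitz for all $K\in\mathcal K_\Gamma$, and *safe* if this holds for all $K\in\mathcal K_\infty$. It is *idle* if $Y\equiv0$. The team *admits cautious mitigation* if it has safe, non-idle mitigations with $\sup_\omega\|Y(i\omega)\|$ arbitrarily small.

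An idle mitigation started at rest produces $v=0$ whatever the insider does. If a static mitigation is idle, then $V=G$ and $LG\equiv0$, so $L=0$ by controllability.

## III. LIMITS OF TIME-INVARIANT MITIGATION

We first construct a family of rational insiders with a parameter of free sign. We then apply the sign test to this family. Single-input insiders need a separate argument and are treated last.

### A. Construction of rational insiders

Fix $T\in\mathbb R^{(n-m)\times n}$ with kernel $\operatorname{im}B$. If $S\in\mathbb R^{m\times n}$ and $SB$ is invertible, then $\xi=Tx$ and $\sigma=Sx$ are coordinates. In them, $\dot x=Fx$ reads
$$\dot\xi=Z\xi+E\sigma,\qquad \dot\sigma=H\xi+N\sigma. \tag{4}$$
We call $S$ *minimum phase* if $SB$ is invertible and $Z$ is Hurwitz. This is an open condition. Part (i) of the next lemma is a known form of inverse optimality [8].

**Lemma 2.** *Let $S$ be minimum phase. There is $\lambda_0>0$ with the following properties.*

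1. *If $\lambda\ge\lambda_0$, then $\lambda(SB)^\top S\in\mathcal K_\infty$. The same $\lambda_0$ works on a neighborhood of $S$.*
2. *Suppose that $m\ge2$ and that the first row of $S$ is $y^\top(F+I)$, where $y^\top B=0$. If $t\in\mathbb R$, $\lambda\ge\lambda_0$, and $a\ge\lambda_0(1+|t|)$, then*
$$(SB)^\top\Lambda\,(S+te_2y^\top)\in\mathcal K_\infty,\qquad \Lambda=\operatorname{diag}(a,\lambda I_{m-1}). \tag{5}$$

*Proof.* We start with (ii). Put $\eta=ty^\top x$ and $w=\Lambda(\sigma+\eta e_2)$. For $\Pi\succ0$ and $\beta>0$, define $P\succ0$ by
$$x^\top Px=\xi^\top\Pi\xi+\beta\eta^2+(\sigma+\eta e_2)^\top\Lambda(\sigma+\eta e_2).$$
Then $B^\top Px=(SB)^\top w$, so $B^\top P$ is the gain in (5). With derivatives taken along $\dot x=Fx$, the weight in (1) is
$$x^\top Q_ax=\|(SB)^\top w\|^2-2\xi^\top\Pi\dot\xi-2\beta\eta\dot\eta-2w^\top(\dot\sigma+\dot\eta e_2).$$
Substitute (4), $\sigma=\Lambda^{-1}w-\eta e_2$, and $\dot\eta=-\eta+(t/a)w_1$. The result is a quadratic form in $(w,\xi,\eta)$ that depends continuously on $(\Lambda^{-1},t/a)$. At $(\Lambda^{-1},t/a)=(0,0)$ it equals
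$$\Big[\|(SB)^\top w\|^2-2w^\top H\xi-2\xi^\top\Pi Z\xi\Big]+2\eta\big(\xi^\top\Pi E+w^\top(N+I)\big)e_2+2\beta\eta^2 .$$
The bracket is positive definite in $(w,\xi)$ when $\Pi$ is a large multiple of a Lyapunov matrix for $Z$. The whole form is then positive definite for large $\beta$, and it remains so for small $\Lambda^{-1}$ and $t/a$. As $x\mapsto(w,\xi,\eta)$ is injective, $Q_a\succ0$.

For (i), take $\eta=0$ and $\Lambda=\lambda I$, so that the limiting form is the bracket alone. Its coefficients depend continuously on $S$. ∎

### B. Insiders with several inputs

**Assumption 2.** The number $r=\operatorname{rank}[B_2\ \ A_0B_2]-m$ is at least $2$.

Let $\mathcal B=\operatorname{im}[B_1\ B_2]$, and define
$$X(\mu)=\{x:(\mu I-F)x\in\operatorname{im}B\},$$
with complex vectors when $\mu$ is complex. By the Hautus test, $\dim X(\mu)=m$. Off the spectrum of $F$, $X(\mu)=\operatorname{im}G(\mu)$. Moreover, for every $\mu$,
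$$X(\mu)\cap\operatorname{im}B=\{x\in\operatorname{im}B:Fx\in\operatorname{im}B\}\quad\text{has dimension } m-r. \tag{6}$$
Put $\mathcal Y=(\operatorname{im}B)^\perp$. By (6), restricting $y^\top$ to $X(\mu)$ defines a linear map of rank $r$ on $\mathcal Y$ or its complexification.

**Lemma 3.** *Under Assumption 2, for a dense set of $y\in\mathcal Y$ there is a minimum-phase $S$ whose first row is $y^\top(F+I)$.*

*Proof.* Consider the complex algebraic set of pairs $(\mu,y)$ with $y^\top B=0$ and $y^\top X(\mu)=0$. Its fiber over each $\mu$ has dimension $n-m-r\le n-m-2$. Hence its projection on $y$ lies in a proper algebraic subset. A dense set of real $y\in\mathcal Y$ therefore satisfies $y^\top FB\ne0$ and $y^\top X(\mu)\neq0$ for all $\mu\in\mathbb C$.

For such a $y$, put $p=y^\top(F+I)$. Since $pB\ne0$, there is $S^0$ with first row $p$ and $S^0B$ invertible. Write (4) for $S^0$, and let $E'$ consist of the last $m-1$ columns of $E$. The kernel of $[\mu I-Z\ \ -E']$ is isomorphic to $X(\mu)\cap\ker p$.

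On $X(\mu)$ we have $px=(\mu+1)y^\top x$. For $\mu\ne-1$ the kernel thus has dimension $m-1$, and the matrix has full row rank. So $(Z,E')$ is stabilizable. Choose $M$ with $Z+E'M$ Hurwitz, and subtract $MT$ from the last $m-1$ rows of $S^0$. ∎

The following estimate is the main step.

**Lemma 4.** *Let Assumption 2 hold and let $b>0$. There are $c$ and $\Gamma_0$ with the following property. Suppose that $\Gamma\ge\Gamma_0$, that $\bar V\in\mathbb R^{n\times m}$ has orthonormal columns, and that $U\in\mathbb R^{m\times m}$ satisfies $\|U\|\le b$ and*
$$\det(U+K\bar V)\ge0\qquad\text{for all }K\in\mathcal K_\Gamma .$$
*Then $\|y^\top F\bar V\wedge y^\top\bar V\|\le c\,\Gamma^{-1/2}$ for every unit vector $y\in\mathcal Y$.*

*Proof.* For $y\in\mathcal Y$ and rows $S_3,\dots,S_m$, let $\delta_{y,S}(\bar V)$ be the determinant with rows
$$y^\top F\bar V,\quad y^\top\bar V,\quad S_3\bar V,\ \dots,\ S_m\bar V .$$
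First fix a pair $(y,S)$ as in Lemma 3, and let $K$ be the gain in (5). Then
$$\det(U+K\bar V)=\det(SB)\det\!\big((SB)^{-\top}U+\Lambda(S+te_2y^\top)\bar V\big).$$
Only the first row of the last matrix depends on $a$, and only the second depends on $t$. Hence the expression equals
$$f_0+f_1a+f_2t+f_3at,$$
where the $f_j$ are polynomials in $\lambda$ of degree at most $m-1$. Their coefficients are bounded uniformly in $U$ and $\bar V$. The coefficient of $\lambda^{m-1}$ in $f_3$ is $\det(SB)\,\delta_{y,S}(\bar V)$.

Take $\tau\ge1$, $t=\pm\tau$, $a=2\lambda_0\tau$, and $\lambda\in\{\lambda_0,2\lambda_0,\dots,m\lambda_0\}$. These gains have norm $O(\tau)$. By Lemmas 1 and 2, they lie in $\mathcal K_\Gamma$ when $\Gamma$ is large and $\tau$ is a suitable constant times $\sqrt\Gamma$. Nonnegativity for both signs of $t$ gives
$$|f_3|\,a\tau\le|f_0|+|f_1|\,a+|f_2|\,\tau .$$
Thus $f_3=O(1/\tau)$ at $m$ fixed values of $\lambda$. By interpolation, $\delta_{y,S}(\bar V)=O(\Gamma^{-1/2})$.

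The functions $\delta_{y,S}$ obtained from Lemma 3 span a finite-dimensional space of polynomials in $\bar V$. Finitely many of them form a basis, so the estimate holds uniformly on bounded subsets of that space. For each admissible $y$, the rows $S_3,\dots,S_m$ may vary in an open set, and $\delta_{y,S}$ is polynomial in them. The space therefore contains $\delta_{y,S}$ for arbitrary rows and, by density, for every $y\in\mathcal Y$.

Finally, choose $S_j=\theta_j\bar V^\top$, where the rows $\theta_3,\dots,\theta_m$ are orthonormal and orthogonal to $y^\top F\bar V$ and $y^\top\bar V$. Then $|\delta_{y,S}(\bar V)|$ is the required area. ∎

**Lemma 5.** *Let Assumption 2 hold, and let $\bar V\in\mathbb R^{n\times m}$ have rank $m$. If $y^\top F\bar V\wedge y^\top\bar V=0$ for all $y\in\mathcal Y$, then $\operatorname{im}\bar V$ equals $\operatorname{im}B$ or $X(\mu)$ for some real $\mu$.*

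*Proof.* We use the following fact about linear maps $\phi$ and $\psi$:
$$\phi(y)\wedge\psi(y)\equiv0\ \text{ and }\ \operatorname{rank}\phi\ge2\quad\Longrightarrow\quad\psi\in\mathbb R\phi. \tag{7}$$
Indeed, if $\phi(y)$ and $\phi(y')$ are independent, the proportionality factors at $y$, $y'$, and $y+y'$ coincide. So the factor is constant on a dense set.

Now let $\phi(y)=y^\top\bar V$ and $\psi(y)=y^\top F\bar V$. If these maps are linearly dependent, then $\phi=0$ or $\psi=\mu\phi$, which gives the claim. Otherwise both have rank one by (7). Evaluating them outside both kernels shows that their images are the same line $\mathbb R\theta$. Every $x=\bar Vu$ with $\theta u=0$ then satisfies $x,Fx\in\operatorname{im}B$. These $x$ form a space of dimension $m-1$, contrary to (6). ∎

**Theorem 1.** *Let Assumptions 1 and 2 hold. Consider a mitigation for which the real eigenvalues of $\mathcal A(K)$ are bounded above uniformly over $K\in\mathcal K_\infty$, as they are for a safe one. Then at least one of the following holds:*

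- *(a) the correction acts in the insider's channel: $\operatorname{im}B_1Y(s)\subseteq\operatorname{im}B_2$ identically in $s$;*
- *(b) the correction confines the insider to its channel: $\operatorname{im}V(s)\subseteq\operatorname{im}B_2$ identically in $s$, and $A\operatorname{im}B_2\subseteq\mathcal B$;*
- *(c) the team is fully actuated: $\mathcal B=\mathbb R^n$.*

*Proof.* We have $sV(s)\to B$ as $s\to\infty$. So for all large real $s$, the matrix $V(s)$ has rank $m$, and (3) gives $\det(I+KV(s))>0$ for all $K\in\mathcal K_\infty$. Put
$$U=(V(s)^\top V(s))^{-1/2},\qquad \bar V=V(s)U. \tag{8}$$
Apply Lemma 4 with $\Gamma\to\infty$, and then Lemma 5. For each large $s$, the space $\operatorname{im}V(s)$ is either $\operatorname{im}B$ or some $X(\mu(s))$.

If it is $\operatorname{im}B$ for infinitely many $s$, the first part of (b) follows because $V$ is rational. The second part follows from (2), since $\operatorname{im}(F-A)\subseteq\mathcal B$. If it is $X(s)$ for infinitely many $s$, then (2) gives (a) in the same way.

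Otherwise $\operatorname{im}V(s)=X(\mu(s))$ with $\mu(s)\ne s$ for all large $s$. Subtracting $(\mu(s)I-F)V(s)$ from (2) gives $X(\mu(s))\subseteq\mathcal B$. These subspaces converge to $\operatorname{im}B$, and by (6) none of them equals it. Hence $\mu(s)$ takes infinitely many values. Any $y\perp\mathcal B$ then satisfies $y^\top G\equiv0$, so $y=0$ by controllability. This is (c). ∎

**Assumption 3.**

1. $\operatorname{im}B_1\cap\operatorname{im}B_2=\{0\}$.
2. $A\operatorname{im}B_2\not\subseteq\mathcal B$.
3. $X(\mu)\not\subseteq\mathcal B$ for every real $\mu$.

Part (ii) excludes (b) and (c), and part (i) turns (a) into $Y\equiv0$. This proves the following.

**Corollary 1.** *Let Assumptions 1, 2, and 3(i)–(ii) hold. For every non-idle mitigation and every $s_0>0$, some rational insider gives the closed loop a real eigenvalue larger than $s_0$. In particular, $K_1^*$ is the only static DM gain that is stabilizing against every rational insider.*

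**Remark 2.** Fix the weights, and let $m\ge2$ and $m_1+m<n$. Then Assumptions 1–3 hold for almost every $(A,B_1,B_2)$.

To see this, note that they hold wherever a certain nonzero polynomial in $(A_0,B_1,B_2)$, homogeneous in $B_1$, does not vanish. This polynomial is a product of minors and, for 3(iii), the resultant of two entries of $y^\top\operatorname{adj}(sI-A_0)B_2$, where $y\perp\mathcal B$ is built from cofactors. The matrix $A_0$ is analytic on the set of controllable triples, which is connected and of full measure. If $(A,B_2)$ is controllable, then $A_0\to A$ as $B_1$ is scaled to zero. So the composite analytic function is not identically zero.

**Corollary 2.** *Under Assumptions 1 and 2, the team admits cautious mitigation if and only if $\operatorname{im}B_1\cap\operatorname{im}B_2\ne\{0\}$ or $\mathcal B=\mathbb R^n$.*

*Proof.* If neither condition holds, every safe, non-idle mitigation satisfies (b). A sequence of these with $Y(0)\to0$ would give $X(0)\subseteq\operatorname{im}B$ by (2), contrary to (6).

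If either condition holds, there are $L_0\ne0$, $L'$, and $\gamma\in\{0,1\}$ with $B_1L_0=BL'-\gamma I$. By Lemma 1,
$$\|(i\omega I-F+BK)^{-1}B\|=\|G(I+KG)^{-1}\|\le\|G(i\omega)\|.$$
By the small-gain theorem, $F-BK+\epsilon BL'$ is Hurwitz for all $K\in\mathcal K_\infty$ once $\epsilon>0$ is small. Subtracting $\epsilon\gamma I$ preserves this, so $L=\epsilon L_0$ is safe. ∎

### C. Insiders with bounded weights

Corollary 1 uses arbitrarily large weights. We now determine how much room a bound on the weight leaves.

**Theorem 2.** *Let Assumptions 1–3 hold, and let $\bar s>0$. There are $c_1,c_2,\Gamma_0>0$, independent of the mitigation and of its order, such that for $\Gamma\ge\Gamma_0$:*

1. *every $\Gamma$-safe mitigation satisfies $\|Y(s)\|\le c_2\Gamma^{-1/2}$ for all real $s\in[0,\bar s]$;*
2. *every $\Gamma$-safe static mitigation satisfies $\|L\|\le c_2\Gamma^{-1/2}$;*
3. *every static mitigation with $\|L\|\le c_1\Gamma^{-1/2}$ is $\Gamma$-safe.*

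*Proof.* (i) As $Y$ is rational, it suffices to treat $s>0$. Suppose the claim fails. Then there are $\Gamma_k\to\infty$, $\Gamma_k$-safe mitigations, and points $s_k\in(0,\bar s]$ at which the values $V_k$ and $Y_k$ satisfy $\sqrt{\Gamma_k}\|Y_k\|\to\infty$.

By Lemma 1, $K=0$ is in the closure of $\mathcal K_{\Gamma_k}$. So $\mathcal A(0)$ has no positive eigenvalue, and (3) gives $\det(I+KV_k)>0$ on $\mathcal K_{\Gamma_k}$. Since $[B\ B_1]$ is injective, (2) shows that $V_k$ has rank $m$. Define $U_k$ and $\bar V_k$ by (8). Then
$$(s_kI-F)\bar V_k=BU_k+B_1Y_kU_k, \tag{9}$$
so $U_k$ and $Y_kU_k$ are bounded. Pass to a subsequence along which $s_k\to s$, $\bar V_k\to\bar V$, and $U_k\to U$.

By Lemmas 4 and 5, $\operatorname{im}\bar V$ is $\operatorname{im}B$ or some $X(\mu)$. By (9), $(sI-F)\operatorname{im}\bar V\subseteq\mathcal B$. Assumption 3(ii) excludes $\operatorname{im}B$, and Assumption 3(iii) excludes $\mu\ne s$. Hence $\operatorname{im}\bar V=X(s)$. Now (9) gives $Y_kU_k\to0$ and $\bar V=G(s)U$. Thus $U$ is invertible and $V_k\to G(s)$.

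For $y\in\mathcal Y$, (2) gives $y^\top FV_k=s_ky^\top V_k-y^\top B_1Y_k$. As $U_k^{-1}$ is bounded, Lemma 4 yields
$$\|y^\top B_1Y_k\wedge y^\top V_k\|=O(\Gamma_k^{-1/2}).$$
Divide by $\|Y_k\|$, and let $\hat Y$ be a limit point of $Y_k/\|Y_k\|$. Then $y^\top B_1\hat Y\wedge y^\top G(s)=0$ for all $y\in\mathcal Y$. The map $y\mapsto y^\top G(s)$ has rank $r\ge2$. By (7), the columns of $B_1\hat Y-\gamma G(s)$ lie in $\operatorname{im}B$ for some real $\gamma$. Assumption 3(iii) forces $\gamma=0$, and Assumption 3(i) then forces $\hat Y=0$. This contradicts $\|\hat Y\|=1$.

(ii) Here $Y=LV$, so (2) gives $LG(s)=Y(s)-L(sI-F)^{-1}B_1Y(s)$. By controllability, the columns of $G$ at $n$ distinct points of $(0,\bar s]$ span $\mathbb R^n$. Part (i) therefore gives $\|L\|\le c\,\Gamma^{-1/2}(1+\|L\|)$. The claim follows after enlarging $c_2$ and $\Gamma_0$.

(iii) We have
$$(sI-F+BK)^{-1}=\big(I-G(I+KG)^{-1}K\big)(sI-F)^{-1}.$$
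By Lemma 1, this is $O(\sqrt\Gamma)$ on the imaginary axis, uniformly over $K\in\mathcal K_\Gamma$. The small-gain theorem completes the proof. ∎

**Corollary 3.** *Let Assumptions 1–3 hold, and let $CG(0)\ne0$. There is a finite $\Gamma$ for which no mitigation containing an integrator of $Cx$ is $\Gamma$-safe.*

*Proof.* Suppose such a mitigation is $\Gamma$-safe with $\Gamma\ge\Gamma_0$, and take $K\in\mathcal K_\Gamma$. The transfer matrix $s^{-1}CV(I+KV)^{-1}$ to the integrator state is stable. By Theorem 2 and (2), $V$ is finite at $0$, so $CV(0)=0$. Then (2) gives $CG(0)=CF^{-1}B_1Y(0)=O(\Gamma^{-1/2})$, which is false for large $\Gamma$. ∎

For these plants, with the integrator acting through the DM's input, the stabilizing initial gain required in [1] cannot be obtained from the plant model and the insider's rationality alone.

### D. Single-input insiders

Let $m=1$, so that Assumption 2 fails. Use companion coordinates $x_0,\dots,x_{n-1}$, in which $B=e_{n-1}$ and $(Fx)_j=x_{j+1}$ for $j\le n-2$. Identify a row $f$ with the polynomial $\sum_jf_js^j$, and put $\chi(s)=\det(sI-F)$. We use three facts:

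- $fG(s)=f(s)/\chi(s)$.
- If $\deg f\le n-2$, then $fB=0$ and $fF=sf$.
- A real monic $f$ of degree $n-1$ is minimum phase exactly when it is Hurwitz.

Corollary 1 does not extend to this case. For $n\ge3$, take $B_1=e_{n-3}$, which satisfies Assumption 3(i)–(ii). The DM can make $x_0,\dots,x_{n-3}$ a stable autonomous subsystem. Let $p=\sum_jp_js^j=\det(sI-F+BK)$. The two remaining poles are the zeros of $s^2+p_{n-1}s+p_{n-2}$, which are stable for every rational insider. Small corrections, however, need many actuators.

**Theorem 3.** *Let $m=1$ and $n\ge5$. If a team satisfying Assumptions 1 and 3(i) admits cautious mitigation, then*
$$m_1\ge\lfloor(n-3)/2\rfloor .$$
*For every $n\ge5$, some such team attains equality, with static mitigations.*

*Proof.* **Necessity.** The bound is trivial for $n\le6$, so let $n\ge7$. Take safe, non-idle mitigations with transfer matrices $V_k,Y_k$ and $\sup_\omega\|Y_k(i\omega)\|\to0$. For all $\omega>0$ outside a countable set, every $Y_k(i\omega)$ is nonzero. Fix such an $\omega$, and let $\hat Y$ be a limit point of $Y_k(i\omega)/\|Y_k(i\omega)\|$. On complex polynomials of degree at most $n-2$, define
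$$g_\omega(f)=fB_1\hat Y .$$
This functional is nonzero by Assumption 3(i). We show that it vanishes on multiples of $(s^2+\omega^2)^2$.

*Step 1: a sign condition.* Let $h$ be real, monic, and Hurwitz of degree $n-3$. Put $q_\zeta=(s-\zeta)(s-\bar\zeta)h$. At $\zeta=i\omega$, the map $\zeta\mapsto q_\zeta G(i\omega)$ vanishes and has an invertible real derivative. So the equation $\tau+q_\zeta x=0$ has a continuous solution $\zeta(x,\tau)$ near $(x,\tau)=(G(i\omega),0)$.

For large $k$, put $\zeta_k=\zeta(V_k(i\omega),0)$. Suppose that $\operatorname{Re}\zeta_k<0$. For small $\tau>0$ and $\zeta=\zeta(V_k(i\omega),\tau)$, Lemma 2(i) gives $K=q_\zeta/\tau\in\mathcal K_\infty$. But $1+KV_k(i\omega)=0$, which by (3) contradicts safety. Hence $\operatorname{Re}\zeta_k\ge0$.

Multiply (2) by the row $f=(s-\bar\zeta_k)h$, for which $fF=q_{\zeta_k}+\zeta_kf$. This gives
$$i\omega-\zeta_k=\frac{fB_1Y_k(i\omega)}{fV_k(i\omega)} .$$
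Take real parts, divide by $\|Y_k(i\omega)\|$, and pass to the limit. With $\kappa=\chi(i\omega)/(2i\omega)\neq0$, we obtain
$$\operatorname{Re}\frac{\kappa\,g_\omega((s+i\omega)h)}{h(i\omega)}\le0. \tag{10}$$

*Step 2: vanishing on multiples.* For $\deg\ell\le n-5$, put $\theta(\ell)=\kappa\,g_\omega\big((s+i\omega)(s^2+\omega^2)\ell\big)$. In (10), take
$$h=\big(s^2+\omega^2+\tau(\alpha s+\beta)\big)\ell,$$
where $\alpha>0$, $\beta\in\mathbb R$, and $\ell$ is real, monic, and Hurwitz of degree $n-5$. Multiplying by $\tau$ and letting $\tau\downarrow0$ gives
$$\operatorname{Re}\frac{\theta(\ell)}{(\beta+i\alpha\omega)\,\ell(i\omega)}\le0 .$$
Now let $\alpha\downarrow0$ with $\beta=\pm1$. We get $\operatorname{Re}\big[\theta(\ell)\overline{\ell(i\omega)}\big]=0$. This homogeneous quadratic identity holds on an open cone, and hence for all real $\ell$ of degree at most $n-5$.

If such an $\ell$ vanishes at $i\omega$, polarizing against $1$ and $s$ gives $\theta(\ell)=0$. So $\theta(\ell)$ is a real-linear function of $\ell(i\omega)\in\mathbb C$ that is always orthogonal to $\ell(i\omega)$. Thus $\theta(\ell)=ic\,\ell(i\omega)$ for a real constant $c$. By linearity this holds for complex $\ell$ too. Taking $\ell$ divisible by $s-i\omega$ shows that $g_\omega$ vanishes on multiples of $(s^2+\omega^2)^2$.

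*Step 3: counting inputs.* The even and the odd polynomials of degree at most $n-2$ each form a space of dimension at least $\lfloor(n-1)/2\rfloor$. On one of these spaces, say $\mathcal E$, the functional $g_\omega$ is nonzero for infinitely many $\omega$. Write its elements as $s^d\varphi(s^2)$, with $d\in\{0,1\}$ fixed.

Suppose that two independent elements of $\mathcal E$, given by $\varphi_1$ and $\varphi_2$, satisfy $fB_1=0$. Among the above frequencies, choose one such that the Wronskian of $\varphi_1$ and $\varphi_2$ is nonzero at $-\omega^2$. Every element of $\mathcal E$ is then a combination of these two plus a multiple of $(s^2+\omega^2)^2$. So $g_\omega$ vanishes on $\mathcal E$, a contradiction. Therefore $\dim\mathcal E-m_1\le1$, which gives the bound.

**Attainment.** By Remark 1, there is a team with $F$ and $B$ in companion form for which $B_1$ has the columns $e_{2j+1}$, $1\le j\le\lfloor(n-3)/2\rfloor$. It satisfies Assumptions 1 and 3(i). For $\epsilon>0$, apply
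$$v_j=\epsilon j\,x_{2j+2}.$$
Put $\gamma_j=\prod_{0\le l<j}(1+\epsilon l)^{-1}$, and let $\mathcal T_\epsilon$ multiply the $j$th coefficient of a polynomial by $\gamma_j$. Fix $K\in\mathcal K_\infty$ and let $p=\det(sI-F+BK)$.

The first $n-1$ eigenvalue equations of $\mathcal A(K)$ give $x_l=\gamma_{\lfloor l/2\rfloor}s^lx_0$. Substituting this into the last one shows that the characteristic polynomial is a positive multiple of
$$(\mathcal T_\epsilon p_{\rm e})(s^2)+s\,(\mathcal T_\epsilon p_{\rm o})(s^2),\qquad\text{where}\quad p_{\rm e}(s^2)+s\,p_{\rm o}(s^2)=p(s)+\epsilon's^n. \tag{11}$$
Here $\epsilon'=0$ for odd $n$, and $\epsilon'=\epsilon(n/2-1)$ for even $n$. For small $\epsilon$, independent of $K$, Lemma 1 gives $|p(i\omega)|\ge|\chi(i\omega)|>\epsilon'|\omega|^n$ for all $\omega$. Hence $p+\epsilon's^n$ is Hurwitz.

We use two classical results.

- By the Hermite–Biehler and Hermite–Kakeya theorems [11, Sec. 6.3], the parts $p_{\rm e}$ and $p_{\rm o}$ of a real Hurwitz polynomial of degree at least two are independent, and each nontrivial real combination of them has only real, simple zeros.
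- By Laguerre's theorem [12], dividing the $j$th coefficient of a real-rooted polynomial by $\alpha(\alpha+1)\cdots(\alpha+j-1)$, where $\alpha>0$, gives a real-rooted polynomial.

Taking $\alpha=1/\delta$ and rescaling the variable shows that $\mathcal T_\delta$ preserves real-rootedness for every $\delta>0$. It is invertible and preserves degree. In each degree it therefore maps the interior of the real-rooted polynomials, which consists of those with simple zeros, into itself.

It follows that $\mathcal T_\delta p_{\rm e}$ and $\mathcal T_\delta p_{\rm o}$ have no common real zero, since otherwise a nontrivial combination would have a multiple zero. Now replace $\mathcal T_\epsilon$ in (11) by $\mathcal T_\delta$, for $0\le\delta\le\epsilon$. The resulting polynomial has degree $n$ and no zero on the imaginary axis. It is Hurwitz at $\delta=0$, and hence at $\delta=\epsilon$.

The mitigation is thus safe and non-idle, and $\sup_\omega\|Y(i\omega)\|=O(\epsilon)$. ∎

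## IV. CASE STUDIES

We first consider a planar mass with position $p\in\mathbb R^2$ and velocity $\nu\in\mathbb R^2$. The insider applies the force, and the DM can trim the first position rate:
$$\dot p=\nu+e_1v,\qquad \dot\nu=-p-\nu+u_2 .$$
This system arises from a team by Remark 1, and it satisfies Assumptions 1–3. Take $\tilde R_2+\rho I=I$. Suppose that the DM gently pulls the first coordinate toward its target, with $v=-\epsilon p_1$.

The output
$$Sx=\nu+Mp,\qquad M=I+t\begin{bmatrix}1&1\\-1&-1\end{bmatrix},$$
has both zeros at $-1$ for every $t$. So $K=\lambda S$ is a rational insider for large $\lambda$. The determinant of $\mathcal A(K)$ is quadratic in $\lambda$, with leading coefficient
$$\det(M+\epsilon e_1e_1^\top)=1+\epsilon(1-t).$$
For $t>1+1/\epsilon$ and large $\lambda$, the determinant is negative. The four-state loop then has a positive eigenvalue.

Next, consider the kinematics of the lane-change scenario in [1]. With gap error $g$ and speed errors $\nu_1,\nu_2$, they read
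$$\dot g=\nu_1-\nu_2,\qquad \dot\nu_1=u_1,\qquad \dot\nu_2=u_2 .$$
This plant has $m=1$ and $n=3$, so it lies outside Theorems 1–3. Lemma 2 still applies.

We choose $Q_c=\operatorname{diag}(8,1,1)$ and $R_1=R_2=1$, which gives $K_1^*=[2\ \ 2\ \ {-1}]$. The output $\nu_2-\nu_1-g$ has the stable zero dynamics $\dot g=-g$, $\dot\nu_1=-g-\nu_1$. By Lemma 2(i), whose local uniformity absorbs the fixed gain $K_0$, the car-following law $u_2=\lambda(g+\dot g)$ is a best response for large $\lambda$.

If the DM integrates the gap error, $\dot z=g$, then $\nu_2-\lambda g-\lambda z$ is conserved whatever $u_1$ is. Hence no mitigation with this integrator is safe.

## V. CONCLUDING REMARKS

In this paper, we asked which LTI corrections of the cooperative policy remain stable against every rational insider. For almost every plant with fewer inputs than states and at least two insider inputs, only idle corrections do. A weight bound $\Gamma$ then leaves room of order $\Gamma^{-1/2}$ for static corrections. Against a single-input insider with $n\ge5$, the least number of independent DM inputs that can permit cautious mitigation is $\lfloor(n-3)/2\rfloor$.

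Several cases remain open. We have not treated multi-input insiders with $r=1$, and we have not classified the large safe corrections for $m=1$. For dynamic controllers, Theorem 2 bounds the response only at real $s\ge0$, which includes the steady-state gain. It is also open whether periodic controllers, or an insider that re-optimizes after the DM deviates, change these conclusions.
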